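\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\etr}{\operatorname{etr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of hypergeometric functions of one real matrix argument
with two or more lower parameters, and Fisher distribution on partial isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of evaluating the hypergeometric function ${}_sF_q$ of one
real symmetric $m\times m$ matrix near the origin, when the parameters and the
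number of required digits are part of the input.
For every fixed $q\ge2$ and $s\le q+1$ we prove that this problem is \#P-hard.
A differential equation along rays solves it in time $2^{O(m)}$ times a polynomial
in the input length, the number of digits and the magnitude of the parameters.
Under the exponential time hypothesis, $O(m)$ cannot be replaced by $o(m)$.
In this sense the holonomic gradient method is optimal for these functions.
The same bounds hold for the normalizing constant of Fisher distribution on the
manifolds of partial isometries, where $m$ is the rank of the parameter matrix.
The maximum likelihood estimate of this model is also \#P-hard to compute.
The lower bounds do not cover $q\le1$ or evaluation to a fixed accuracy.
\\
{\it Keywords: computational complexity; directional statistics; Dunkl operators;
holonomic gradient method; monodromy; zonal polynomials.}
\end{abstract}

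\section{Introduction}
\label{sec:intro}
In this paper we determine, up to the constant in the exponent and under a standard
hypothesis of complexity theory, the cost of high-precision evaluation of the
hypergeometric functions ${}_sF_q$, $q\ge2$, of one real matrix argument.
One of these functions is the normalizing constant of a Fisher distribution.

There are two general deterministic methods for functions of this kind.
The first sums the zonal polynomial series.
The algorithm of \cite{KE} visits all partitions up to the truncation degree $d$,
and for an $m\times m$ argument there are of order $d^m$ of them when $d$ is large.
The second is the holonomic gradient method (\cite{hgd}), which solves a differential
equation satisfied by the function.
\cite{SSTOT} developed it for Fisher distribution on $SO(3)$, and \cite{HNTT} for ${}_1F_1$.
The differential equations for $SO(p)$ and for other compact groups were studied by
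\cite{Koyama} and \cite{ALSS}.

The following example shows both the strength and the cost of the second method.
Let $C(t)$ consist of the normalizing constant for $SO(3)$ and its three first derivatives
at $t\diag(x_1,x_2,x_3)$. By Corollary 1 of \cite{SSTOT},
\begin{equation}
\label{eq:so3}
\frac{dC}{dt}=\left\{
\begin{pmatrix}0&x_1&x_2&x_3\\x_1&0&x_3&x_2\\x_2&x_3&0&x_1\\x_3&x_2&x_1&0\end{pmatrix}
-\frac1t\diag(0,2,2,2)\right\}C .
\end{equation}
Such an equation yields any number of digits in polynomial time.
However, its analogues in $m$ variables have size exponential in $m$.
It is natural to ask whether this growth is a defect of the method or a property of the function.
The size of the system alone does not decide this.
For a Hermitian argument, for instance, every ${}_sF_q$ reduces to an $m\times m$ determinant
(\cite{GR}).

We show that for a real argument and $q\ge2$ it is a property of the function.
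Evaluation to a prescribed number of digits is \#P-hard, and under the exponential time
hypothesis no algorithm that is polynomial in the number of digits can be
subexponential in $m$ (Theorem \ref{th:main}).
We are not aware of an earlier hardness result for a hypergeometric function of one matrix argument.
Among symmetric functions, \cite{CLS} proved hardness of certain monomial symmetric polynomials.
On the positive side, \cite{BCD} found a Pfaffian structure in the real ${}_0F_1$.
\cite{LV} computed normalizing constants and maximum entropy distributions on adjoint orbits
in polynomial time, and asked about an extension to polar orbitopes.
Partial isometries give such orbitopes, and Corollary \ref{cor:fisher} shows that
the corresponding high-precision problems are \#P-hard for them.

The proof uses the singular locus of the Pfaffian system, which \cite{SSTOT} had to avoid
for numerical reasons.
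Along a negative definite ray, ${}_0F_2$ is asymptotically a sum of $2^m$ oscillating terms
whose amplitudes contain square roots.
An equation like (\ref{eq:so3}) allows us to recover sums of these amplitudes from values of the function.
We then continue the sums numerically around the singular locus.
The function itself is entire, but the square roots change sign, and two loops are enough
to write an arbitrary graph into the signs.

The paper is organized as follows.
We first fix notation.
Section \ref{sec:results} states the results and derives their consequences for Fisher distributions.
In Section \ref{sec:hgm} we obtain the differential equations, the upper bound and the amplitudes.
In Section \ref{sec:cuts} we prove the lower bound.
Three lemmas are proved in the appendices.

\subsection{Notation and preliminary facts}
\label{subsec:notation}
For a partition $\kappa$ let $\mathcal C_\kappa$ be the zonal polynomial, normalized as in
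\cite{muirhead}, and let $(a)_\kappa=\prod_{(i,j)\in\kappa}(a+j-1-(i-1)/2)$.
For $Y=\diag(y_1,\dots,y_m)$ and $s\le q+1$,
\[
F(Y)={}_sF_q(a;b;Y)=\sum_{d\ge0}F_d(Y),\qquad
F_d(Y)=\sum_{|\kappa|=d}\frac{(a_1)_\kappa\cdots(a_s)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}
\frac{\mathcal C_\kappa(Y)}{d!}.
\]
The \emph{evaluation problem of type $(s,q)$} has as input $m$, $N$ and rational numbers
$a_l\ge0$, $b_l\ge m/2$, $0\le y_i\le1/2$.
It asks for $F(Y)$ with error at most $2^{-N}$.
The \emph{size} of the input is its bit length plus $m+N+\sum a_l+\sum b_l$.

Throughout, to compute a number means to approximate it within $2^{-N}$ for a given $N$,
and polynomial time means time polynomial also in $N$.
We write $\poly$ for a quantity bounded by a polynomial in the size.
A step that amplifies errors by $2^{\poly}$ is harmless, because it only requires polynomially more digits.
Hardness refers to polynomial-time Turing reductions.
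We put $\ip vx=\sum v_ix_i$, without complex conjugation.

The exponential time hypothesis (ETH) states that 3-SAT with $n$ variables requires time
$2^{\Omega(n)}$ (\cite{IPZ}).
We use two known facts. Counting the maximum cuts of a simple graph is \#P-hard (\cite{JS}).
Under ETH it cannot be done in time $2^{o(n)}$, where $n$ is the number of vertices plus the number of edges
(\cite{DHMTW}).

\begin{lemma}
\label{lem:basic}
The following reductions take polynomial time and do not change $m$.
\begin{enumerate}
\item Computing $F$ and computing $F_d$, with $d$ added to the size, reduce to each other.
\item If $s'\le s$ and $q'\le q$, then computing $F_d$ of type $(s',q')$ reduces to computing
$F_d$ of type $(s,q)$ at integer parameters between $m$ and $m+md$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $A=m+\lceil\sum a_l\rceil$ and $|\kappa|=d$. Then
\[
|(a_l)_\kappa|\le(A)_\kappa\le(d+1)^{Am}\prod_i\kappa_i!,\qquad
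(b_l)_\kappa\ge(d+1)^{-m}\prod_i\kappa_i!.
\]
Comparison with ${}_1F_0(A;Y)=\det(I-Y)^{-A}$ gives $|F_d(Y)|\le2^{-d}(d+1)^{\poly}$,
where the exponent does not depend on $d$.
Hence polynomially many terms determine $F(Y)$.
Also $|F(\tau Y)|\le2^{\poly}$ for complex $|\tau|\le1$.
Therefore the divided difference of $F(\tau Y)$ at $\tau=0,\delta,\dots,d\delta$ is
$F_d(Y)+O(2^{\poly}\delta)$, and we may take $\delta=2^{-\poly}$.

2. Let $(d^m)$ be the rectangular partition.
Then $F_d\prod_l(b_l)_{(d^m)}$ is a polynomial of degree at most $md$ in each of the $s+q$ parameters,
so it is found by interpolation.
The limits of $a_s^{-d}F_d$ as $a_s\to\infty$ and of $b_q^dF_d$ as $b_q\to\infty$ each remove one parameter,
and they are read from the coefficients of this polynomial.
\end{proof}

\section{Hypergeometric functions and Fisher distributions}
\label{sec:results}
In this section we state the results. The main one is the following.

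\begin{theorem}
\label{th:main}
Fix $q\ge2$ and $0\le s\le q+1$, and consider the evaluation problem of type $(s,q)$.
\begin{enumerate}
\item It is solved in time $2^{O(m)}\poly$ by the series solution of an ordinary differential equation.
\item It is \#P-hard.
\item Under ETH it cannot be solved in time $2^{o(m)}\poly$.
\end{enumerate}
\end{theorem}

The first statement is proved in Section \ref{subsec:ode}.
By Lemma \ref{lem:basic}, the other two follow from the case of ${}_0F_2$.
In that case the parameters may be prescribed.

\begin{theorem}
\label{th:0F2}
Let $b_1(m)$ and $b_2(m)$ be rational numbers, computable in time $\poly(m)$, with
$(m+1)/2\le b_l(m)\le\poly(m)$.
Suppose that a simple graph has $n$ vertices and edges in total, and let $m=2n$.
Then the number of its cuts of each size is obtained in polynomial time from
an oracle for ${}_0F_2(b_1(m),b_2(m);Y)$ with $m\times m$ arguments $Y$.
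\end{theorem}

We now turn to Fisher distributions. For $1\le r\le p$ let
\[
M_{p,r}=\{Q\diag(I_r,0)R\mid Q,R\in O(p)\}
\]
be the manifold of partial isometries of rank $r$, with its invariant probability measure $\mu$.
Thus $M_{p,p}=O(p)$. For $r<p$ we may take $Q$ and $R$ uniform on $SO(p)$.
Fisher distribution on $M_{p,r}$ has density $\etr(\Theta^\top X)/c_r(\Theta)$ with respect to $\mu$.

Write $X=QP$, where $Q$ is uniform on $O(p)$ and $P$ is an independent uniform projection of rank $r$.
Put $Y=\Theta^\top\Theta/4$.
The average of $\etr(\Theta^\top X)$ over $Q$ is ${}_0F_1(p/2;PYP)$, and the average of
$\mathcal C_\kappa(PYP)$ is $\mathcal C_\kappa(Y)(r/2)_\kappa/(p/2)_\kappa$
(Chapter 7 of \cite{muirhead}). Hence
\begin{equation}
\label{eq:fisher}
c_r(\Theta)={}_1F_2(r/2;\,p/2,\,p/2;\,\Theta^\top\Theta/4).
\end{equation}
In the next statement $p$ and $r$ are part of the input and are added to its size.

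\begin{corollary}
\label{cor:fisher}
\begin{enumerate}
\item The three statements of Theorem \ref{th:main} hold for the computation of $c_r(\Theta)$,
where $\Theta$ is diagonal with rational entries in $[0,1]$ and $m$ is its rank.
\item Computing the maximum likelihood estimate on $M_{p,r}$, as a function of the mean matrix $\bar X$,
is \#P-hard.
\item Consider Fisher distribution on $SO(p)$ with the prior $\mu$ on $M_{p,r}$ for its parameter matrix.
Computing the marginal likelihood of four observations is \#P-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Zero eigenvalues of $Y$ may be deleted in (\ref{eq:fisher}), which gives the upper bound.
Conversely, as in Lemma \ref{lem:basic}, values of $c_r$ give the term $F_d$ of (\ref{eq:fisher}).
We take $r=1,\dots,d+1$ and $2md+1$ consecutive even integers $p>2m+d+1$.
These values determine the polynomial $(b)_{(d^m)}^2F_d$ in $a=r/2$ and $b=p/2$.
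Its coefficient of $a^d$ gives the term of degree $d$ of ${}_0F_2(b,b;Y)$.
Now apply Theorem \ref{th:0F2} with $b_1=b_2=m$.

2. Let $G(\theta)=\nabla\log c_r(\diag\theta)$ and $k=r/p^2$.
By invariance under sign changes, the estimate for $\bar X=\diag g$ is $\diag G^{-1}(g)$.
We have $G(0)=0$ and $G'(0)=kI$.
The third derivatives of $\log c_r$ are bounded by an absolute constant, because $|X_{ii}|\le1$.
Hence $\|k(G^{-1})'-I\|\le1/3$ on a ball of radius $1/\poly(p)$.
For $|\theta|\le1/\poly(p)$ the iteration $g\leftarrow g+k(\theta-G^{-1}(g))$, started at $0$,
therefore converges geometrically to $G(\theta)$.
So we can compute $(d/d\tau)\log c_r(\tau\Theta)$ for small $\tau$.
This function is holomorphic and bounded by $\poly(p)$ on a disc of radius $1/\poly(p)$.
Divided differences give its Taylor coefficients, and these give the coefficients of $c_r(\tau\Theta)$
used in part 1.

3. If the four observations have sum $S$, the marginal likelihood is $c_r(S)$ times a factor in
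$[e^{-4p},1]$ that does not depend on $S$.
In part 1, $m$ and $p$ are even and $p>2m$.
Let $X$ rotate the coordinate plane $(i,m+i)$ by an angle $\alpha_i$ for $i\le m$, and let
$\Delta=\diag(I_m,-I_{p-m})\in SO(p)$.
The rotations $X,X^\top,\Delta X,\Delta X^\top$ have sum $4\diag(\cos\alpha_1,\dots,\cos\alpha_m,0,\dots,0)$.
Rational points on the circle approximate any angles, and $S=0$ gives the constant factor.
\end{proof}

\section{Computation by the holonomic gradient method}
\label{sec:hgm}
In this section we extend (\ref{eq:so3}) to all hypergeometric functions.
We then describe the solution for ${}_0F_2$ at infinity.

\subsection{Differential equations for the diagonal matrix}
\label{subsec:ode}
Let $\sigma_{ij}$ exchange $y_i$ and $y_j$, and put
\[
\cD_i=\frac{\partial}{\partial y_i}+\frac12\sum_{j\ne i}\frac{1-\sigma_{ij}}{y_i-y_j},\qquad
\cU_i=y_i\cD_i+\frac12\sum_{j\ne i}(\sigma_{ij}-1).
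\]
The following lemma is proved in Appendix \ref{app:pde}.
For ${}_0F_1$ it is Muirhead's equation. Equations for ${}_3F_2$ go back to \cite{Fujikoshi}.

\begin{lemma}
\label{lem:pde}
For each $i$, $\ \prod_{l=1}^q(\cU_i+b_l)\,\cD_iF=\prod_{l=1}^s(\cU_i+a_l)\,F$.
\end{lemma}

From now on let $s\le q$, $\ell=q+1$ and $b_l\ge(m+1)/2$. Define $\nu_l\ge0$ by
\[
b_l=\frac{m-1}2+\frac{l+\nu_l}{\ell},
\]
and put $f(x)=F(Y)$ with $y_i=(x_i/\ell)^\ell$.
The entire function $f$ is invariant under the group $W$ that permutes the $x_i$ and multiplies them by
$\ell$-th roots of unity.
Let $\sigma_{ij\rho}$ be the substitution $(x_i,x_j)\mapsto(\rho x_j,\rho^{-1}x_i)$.
Let $\pi_{il}$ be the projection on the monomials whose degree in $x_i$ is $l$ modulo $\ell$.
\cite{DO} proved that the operators
\begin{equation}
\label{eq:T}
T_i=\frac{\partial}{\partial x_i}
+\frac12\sum_{j\ne i}\sum_{\rho^\ell=1}\frac{1-\sigma_{ij\rho}}{x_i-\rho x_j}
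+\frac1{x_i}\sum_{l=1}^q\nu_l\pi_{il}
\end{equation}
commute, and that they transform under $W$ as the $\partial/\partial x_i$ do.
By (\ref{eq:T}), each $[T_i,x_j]$ is a linear combination of $O(m)$ elements of $W$, and
\begin{equation}
\label{eq:euler}
\sum_ix_iT_i=\sum_ix_i\frac{\partial}{\partial x_i}+B,\qquad
B=\sum_{i<j}\sum_\rho\frac{1-\sigma_{ij\rho}}2+\sum_{i,l}\nu_l\pi_{il}.
\end{equation}
In a unitary representation of $W$, $B$ is a nonnegative combination of orthogonal projections.

For $1\le l\le\ell$ we have
$\sum_\rho\rho^l/(x_i-\rho x_j)=\ell x_i^{l-1}x_j^{\ell-l}/(x_i^\ell-x_j^\ell)$.
It follows that for any function $g$ of $y$, symmetric or not,
\[
T_ig=(x_i/\ell)^{q}\,\cD_ig,\qquad
T_i(x_i^lg)=\ell x_i^{l-1}(\cU_i+b_l)g\quad(1\le l\le q).
\]
In particular $y_i\cD_ig=x_iT_ig/\ell$, and Lemma \ref{lem:pde} becomes
\begin{equation}
\label{eq:Tl}
T_i^\ell f=\prod_{l=1}^s\Bigl(\frac{x_iT_i}{\ell}+\frac12\sum_{j\ne i}(\sigma_{ij1}-1)+a_l\Bigr)f .
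\end{equation}
For a multi-index $\beta$ we write $f_\beta=T_1^{\beta_1}\cdots T_m^{\beta_m}f$.

\begin{proof}[Proof of Theorem \ref{th:main}, part 1]
By Lemma \ref{lem:basic}, increasing $q$ by one if necessary, it suffices to compute $F_d$ under the
assumptions of this subsection.
Suppose that $\beta_i\ge\ell$ for some $i$.
We insert (\ref{eq:Tl}) in $f_\beta$, and move the at most $s$ factors $x_j$ to the left
and the elements of $W$ to the right.
This writes $f_\beta$ as a combination of the $f_{\beta'}$ with $|\beta'|\le|\beta|-\ell+s<|\beta|$.
The coefficients are polynomials in $x$ of degree at most $s$.
For $|\beta|\le qm+1$ this takes time $2^{O(m)}\poly$, as there are $2^{O(m)}$ such multi-indices.

Let $C(t)=(f_\beta(tx))_{|\beta|\le qm}$.
Every $\beta$ with $|\beta|=qm+1$ has an entry at least $\ell$, so (\ref{eq:euler}) gives
\[
\frac{dC}{dt}=\Bigl(A_0+tA_1+\dots+t^sA_s-\frac Bt\Bigr)C
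\]
with computable matrices $A_j=A_j(x)$ of norm at most $2^{\poly}$.
The matrix $B$ is positive semidefinite, because $W$ permutes the monomials in the $T_i$ up to roots of unity.
If all $\beta_i<\ell$, then $f_\beta(0)=\delta_{\beta0}$ by equivariance.
The other entries of $C(0)$ follow from the reduction above.
The Taylor coefficients of $C$ satisfy $(d+B)C_d=\sum_jA_jC_{d-1-j}$, and $\|(d+B)^{-1}\|\le1$ for $d\ge1$.
Polynomially many steps amplify errors by at most $2^{\poly}$.
Finally $F_d(Y)$ is the entry $\beta=0$ of $C_{\ell d}$.
\end{proof}

For $s=0$ we have $T_i^\ell f=f$.
We then take $\beta\in\{0,\dots,q\}^m$, add indices modulo $\ell$, and obtain
\begin{equation}
\label{eq:ray}
\frac{d}{dt}f_\beta(tx)=\sum_ix_if_{\beta+e_i}(tx)-\frac{\mu_\beta}tf_\beta(tx),
\end{equation}
where $\mu_\beta=\frac\ell2\#\{i<j\mid\beta_i\ne\beta_j\}+\sum_{\beta_i\ne0}\nu_{\ell-\beta_i}\ge0$.
For $\ell=2$, $m=3$ and $\nu_1=0$, identifying $\beta$ with its complement turns (\ref{eq:ray}) into (\ref{eq:so3}).

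\subsection{The case of ${}_0F_2$}
\label{subsec:0F2}
For the rest of the paper, except Appendix \ref{app:pde}, $F$ is the function of Theorem \ref{th:0F2}. Put
\[
\omega=e^{2\pi\ii/3},\qquad \nu=\frac{\nu_1+\nu_2}3,\qquad\gamma=\frac{m(m-1)}2+m\nu .
\]
For $v\in\{1,\omega,\omega^2\}^m$ let $E_v=3^{-m}\sum_\beta v^{-\beta}f_\beta$.
Then $T_iE_v=v_iE_v$ and $f=\sum_vE_v$.
Since such a decomposition is unique, $E_v(wx)=E_{w^\top v}(x)$ for $w\in W$.
In particular $E_v(x)=E_\one(v_1x_1,\dots,v_mx_m)$, where $\one=(1,\dots,1)$.
By (\ref{eq:euler}), the vector $E(t)=(E_v(tx))_v$ satisfies
\begin{equation}
\label{eq:rayE}
\frac{dE}{dt}=\Bigl(\diag(\ip vx)+\frac{K-\gamma}t\Bigr)E .
\end{equation}
Here $\gamma-K$ is unitarily equivalent to $\diag(\mu_\beta)$.
The matrix $K$ has zero diagonal, and the absolute sums of its rows and columns are at most $2\gamma$.
If $K_{vv'}\ne0$, then $\ip{v-v'}x$ is a multiple, of modulus $\sqrt3$, of a linear form in
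\[
\cL=\{x_i\}\cup\{x_i-\rho x_j\mid i<j,\ \rho^3=1\}.
\]
The zeros of these forms constitute the singular locus.

Let $\Sigma=\{\zeta\ne0\mid|\arg\zeta|\le\pi/3\}$, and let $\Omega$ be the part of $\Sigma^m$ outside the singular locus.
The polynomial $h(\zeta,\zeta')=\zeta^2+\zeta\zeta'+\zeta'^2$ has no zero in the interior of $\Sigma^2$.
We take the branches of $h^{-1/2}$ and $\zeta^{-\nu}$ that are positive at positive points,
and extend them by continuity.

\begin{lemma}
\label{lem:amp}
There is a constant $c_0$ with $2^{-\poly(m)}\le c_0\le2^{\poly(m)}$ such that, for $\zeta\in\Omega$,
\[
\lim_{t\to\infty}t^\gamma e^{-t\ip\one\zeta}E_\one(t\zeta)
=\psi(\zeta):=c_0\prod_i\zeta_i^{-\nu}\prod_{i<j}h(\zeta_i,\zeta_j)^{-1/2}.
\]
\end{lemma}

For distinct positive $z_1,\dots,z_m$ and $\epsilon\in\{\pm1\}^m$ put
\[
\psi_\epsilon(z)=\psi(\zeta),\qquad\zeta_i=e^{\pi\ii\epsilon_i/3}z_i .
\]
These are the amplitudes of the $2^m$ leading terms of $F(-t^3\diag(z_i^3)/27)$.

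\begin{lemma}
\label{lem:extract}
Let $z_1,\dots,z_m$ be distinct positive integers with sum $H$, and let $u$ be an integer with $|u|\le H$.
With an oracle for $F$, the number
\[
\Psi_u(z)=\sum_{\epsilon:\ \ip\epsilon z=u}\psi_\epsilon(z)
\]
is computed in time $\poly(m,H,N)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:asymp}.

We have
\begin{equation}
\label{eq:h}
h(\zeta_i,\zeta_j)=-\frac{(z_i-z_j)(z_i-\omega z_j)(z_i-\omega^2z_j)}{\zeta_i-\zeta_j}.
\end{equation}
Hence $\psi_\epsilon(z)$ is $c_0$ times a constant of modulus one times a product of real powers of
the forms $L(z)$, $L\in\cL$.
It is homogeneous of degree $-\gamma$, and it continues along any path that avoids the singular locus.
The denominator of (\ref{eq:h}) cancels $z_i-z_j$ if and only if $\epsilon_i=\epsilon_j$.
It cancels $z_i-\omega z_j$ if and only if $(\epsilon_i,\epsilon_j)=(-1,1)$.
Therefore one turn around the hyperplane $z_i=\omega z_j$ acts by
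\begin{equation}
\label{eq:monodromy}
\psi_\epsilon\ \longmapsto\
\begin{cases}\hphantom{-}\psi_\epsilon&\text{if }(\epsilon_i,\epsilon_j)=(-1,1),\\
-\psi_\epsilon&\text{otherwise.}\end{cases}
\end{equation}

\begin{remark}
The sign in (\ref{eq:monodromy}) is not a function of $\epsilon_i$ times a function of $\epsilon_j$.
This is where $q\ge2$ enters.
For ${}_0F_1$ the analogue of $h$ is $\zeta_i+\zeta_j$ with $\zeta_i=\ii\epsilon_iz_i$, and a turn only produces
the sign $\pm\epsilon_i\epsilon_j$.
Thus our argument gives no lower bound for the normalizing constants of $SO(p)$ and of Stiefel manifolds.
\end{remark}

\section{Application to counting the cuts of a graph}
\label{sec:cuts}
In this section we prove Theorem \ref{th:0F2}.
We first show that (\ref{eq:monodromy}) can be carried out in polynomial time from values alone.

\subsection{Continuation around the singular locus}
For $z$ outside the singular locus define the norm
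\[
\|\delta\|_z=\max_{L\in\cL}\frac{|L(\delta)|}{|L(z)|}.
\]
The \emph{length} of a path $z(\tau)$ is $\int\|\dot z\|_z\,d\tau$.
We call a real point \emph{tame} if its coordinates and the distances between them lie between
$1/\poly(m)$ and $\poly(m)$.

\begin{lemma}
\label{lem:paths}
Let $z$ and $z'$ be tame. The following paths avoid the singular locus and have length $O(\log m)$.
\begin{enumerate}
\item The segment from $z$ to $z'$, if their coordinates are in the same order.
\item The segments from $z$ to $z+\ii z'$ and from there to $\ii z'$, followed by the rotation of $\ii z'$ back to $z'$.
\item The path that multiplies a given subset of the coordinates of $z$ by $e^{\ii\phi}$, $0\le\phi\le2\pi/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parametrize each piece by $\tau\in[0,1]$.
It suffices to show that $|\dot L/L|$ is at most $\poly(m)$ and is also $O(1/\tau+1/(1-\tau))$, uniformly in $L\in\cL$.
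On the segments this is clear for the real forms $L=z_i$ and $L=z_i-z_j$.
Indeed, in case 1 such a form is affine in $\tau$ and of constant sign, and in case 2 it equals
$L(z)+\ii\tau L(z')$ or $(1-\tau)L(z)+\ii L(z')$.
On the segments all coordinates lie in the first quadrant.
So $|z_i-\rho z_j|\ge\max(|z_i|,|z_j|)/2$ for $\rho\ne1$, and the bound for these forms follows from that for
$z_i$ and $z_j$.
A form whose variables are all rotated together has $|\dot L/L|=O(1)$.
The remaining nonconstant forms in case 3 are $e^{\ii\phi}z_i-\rho z_j$.
Their modulus is at least $|z_i-z_j|$, and at least a constant times $z_i\min(\phi,2\pi/3-\phi)$.
\end{proof}

Note that the path in case 2 passes any number of hyperplanes at once.
The next lemma uses the classical continuation by rearrangement of power series (see \cite{Henrici}).
Each step loses a constant fraction of the digits, so logarithmic length is what we can afford.

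\begin{lemma}
\label{lem:continue}
Let $V\subset\mathbb C^m$ be spanned by at most ten integer vectors with entries bounded by $\poly(m)$.
Let $z^*\in V$ be a tame integer point, and let $Z$ be the sum of some of the $\psi_\epsilon$ near $z^*$.
Suppose that $Z(z)$ can be computed at the rational points $z\in V$ with $\max_i|z_i-z_i^*|\le1/(4m)$,
in time polynomial in $m$, $N$ and the common denominator of $z$.
Then the continuation of $Z$ along a given path in $V$ of length $O(\log m)$, starting at $z^*$,
can be computed at the end point in time $\poly(m,N)$.
\end{lemma}

\begin{proof}
Divide the path into $O(\log m)$ arcs of length at most $1/10$, with end points $z^{(0)}=z^*,z^{(1)},\dots$.
Let $\cB_j(r)$ be the ball in $V$ with center $z^{(j)}$ and radius $r$ for the norm at $z^{(j)}$.
The arc starting at $z^{(j)}$ lies in $\cB_j(1/8)$, and $\cB_{j+1}(1/16)\subset\cB_j(1/4)$.
On $\cB_j(1/2)$ all forms have modulus between $1/\poly(m)$ and $\poly(m)$.
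So the continuation of $Z$ is holomorphic there, and after division by $2^{\poly(m)}$ we may assume $|Z|\le1$.

Suppose that a polynomial $P$ approximates $Z$ within $\delta$ on $\cB_j(r)$, where $r\le1/4$.
Expand $P$ at $z^{(j)}$ and keep the terms of degree less than $d$.
By Cauchy's inequality on complex lines through $z^{(j)}$, the result approximates $Z$ on $\cB_j(1/4)$ within
\begin{equation}
\label{eq:step}
2^{1-d}+d\,(4r)^{-d}\delta .
\end{equation}
For $r=1/16$ and $\delta=2^{-4d}$ this is at most $3\cdot2^{-d}$.
Thus we pass from $\cB_j(1/4)$ to $\cB_{j+1}(1/4)$ and divide the number of correct bits by at most $5$.
It is therefore enough to start with $5^{O(\log m)}(N+\poly(m))=\poly(m,N)$ bits on $\cB_0(1/4)$.
The polynomials have polynomial size, because $\dim V\le10$.

To start, take a basis of $V$ among the given vectors, and use the corresponding coordinates centered at $z^*$.
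Choose an integer $k=\poly(m)$ such that the polydisc of radius $1/k$ lies in $\cB_0(1/2)$ and in the region
$\max|z_i-z_i^*|\le1/(4m)$.
Interpolate $Z$ on the product grid with nodes $j/(8kd)$, $0\le j<d$.
By Hermite's integral formula in each variable, the error on the polydisc of radius $1/(8k)$ is $O((2/7)^d)$.
Errors in the data are amplified by $2^{O(d)}$.
By Cramer's rule this polydisc contains $\cB_0(r)$ for some $r=1/\poly(m)$.
One application of (\ref{eq:step}) with this $r$ divides the number of correct bits by $O(\log m)$
and gives the required approximation on $\cB_0(1/4)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:0F2}}
We number the vertices and edges of the graph together as $1,\dots,n$.
To each $k$ we assign a \emph{main} coordinate $z_k$ and a \emph{partner} coordinate $z_{n+k}$.
Let $I$ be the set of coordinates assigned to edges and $J$ the set of those assigned to vertices.
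A subscript $I$ or $J$ on a vector means that its other entries are set to zero.
We use the following vectors.
\begin{itemize}
\item $\alpha_k=\alpha_{n+k}=k$.
\item $\chi$ is $1$ at the main coordinates and $0$ at the partner coordinates.
\item For $c=1,2$, the label vector $\lambda^c$ is $1$ at the partner coordinates in $J$ and $2$ at those in $I$.
It is $k+2$ at the main coordinate of a vertex $k$, and at the main coordinate of each edge whose
$c$-th end point is $k$. Here the end points of each edge are ordered arbitrarily.
\end{itemize}
Let $V$ be spanned by the restrictions of $\one,\alpha,\chi,\lambda^1,\lambda^2$ to $I$ and to $J$.

Given $\epsilon$, let $A(\epsilon)$ be the set of edges $k$ with $\epsilon_k=-1$, and let
$U(\epsilon)$ be the set of vertices $k$ with $\epsilon_k=1$. Put
\[
Z_{jl}(z)=\sum_{|A(\epsilon)|=j,\ |U(\epsilon)|=l}\psi_\epsilon(z).
\]

\paragraph{Initial values.}
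Let $R=4m$ and $z^*=R^2(2\alpha+\chi)+R\chi_I+\chi_J$.
The residue of $\ip\epsilon{z^*}$ modulo $R^2$ determines $\ip\epsilon{\chi_I}$ and $\ip\epsilon{\chi_J}$,
and hence $|A(\epsilon)|$ and $|U(\epsilon)|$.
If $\max|z_i-z_i^*|\le1/(4m)$, then $\ip\epsilon{z^*}$ is the integer nearest to $\ip\epsilon z$.
So for such a rational $z$, with common denominator $\Lambda$, $Z_{jl}(z)$ is the sum of
$\Lambda^\gamma\Psi_u(\Lambda z)$ over an explicit set of $u$.
By Lemma \ref{lem:extract}, the assumption of Lemma \ref{lem:continue} holds for $Z_{jl}$.

\paragraph{Two loops.}
Put $z^0=\alpha+\chi/4$. For $c=1,2$ let $y=4\lambda^c+z^0/(2n+2)$.
Then $|y_i-y_j|<1/2$ if $\lambda^c_i=\lambda^c_j$, and $|y_i-y_j|>3$ otherwise.
The point $y+\one_I$ is tame.
We go from $z^*$ to this point by case 2 of Lemma \ref{lem:paths}, and then rotate the coordinates in $I$ by case 3.
Next we follow the circle
\[
z_i=\omega(y_i+e^{\ii\theta})\quad(i\in I),\qquad z_j=y_j\quad(j\in J),\qquad0\le\theta\le2\pi,
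\]
and return to $z^*$ the way we came.

On the circle $z_i-\omega z_j=\omega(y_i-y_j+e^{\ii\theta})$ for $i\in I$ and $j\in J$.
This has winding number $1$ if $\lambda^c_i=\lambda^c_j$, and $0$ otherwise.
Every other form is constant, or equals $L_0+L_1e^{\ii\theta}$ with $|L_0|\ge8$ and $|L_1|\le\sqrt3$,
because $y_i\ge8$ for $i\in I$.
Hence the circle has length $O(1)$.
The loop winds exactly around the hyperplanes $z_i=\omega z_j$ where $i$ is the main coordinate of an edge
and $j$ is that of its $c$-th end point.

We follow both loops, and then the segment from $z^*$ to $z^0$, along which the order of the coordinates does not change.
The whole path lies in $V$ and has length $O(\log m)$.
Let $\iota(A,U)$ be the number of incident pairs of an edge in $A$ and a vertex in $U$.
The total number of turns is even, so by (\ref{eq:monodromy}) the continuation of $Z_{jl}$ near $z^0$ is
\[
\tilde Z_{jl}=\sum_{|A(\epsilon)|=j,\ |U(\epsilon)|=l}(-1)^{\iota(A(\epsilon),U(\epsilon))}\psi_\epsilon .
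\]

\paragraph{Removal of the weights.}
Consider $\Phi_{jl}(w)=w^n\tilde Z_{jl}(\alpha+w^2\chi)$, at first near $w=1/2$.
On the disc $|w|\le1/\sqrt2$ the only forms that vanish are $z_k-z_{n+k}=w^2$.
The others have modulus at least $1/2$.
Hence $\Phi_{jl}$ is holomorphic and bounded by $2^{\poly(m)}$ on this disc.
Its mean over the points $e^{2\pi\ii k/d}/2$, $0\le k<d$, is $\Phi_{jl}(0)+O(2^{\poly(m)-d/2})$.
Each of these points is reached by a further path of length $O(1)$.
By Lemma \ref{lem:continue} we can therefore compute $\Phi_{jl}(0)$.

Let $w\downarrow0$. By (\ref{eq:h}), only the $\epsilon$ with $\epsilon_{n+k}=-\epsilon_k$ for all $k$ contribute.
They correspond bijectively to the pairs $(A,U)$.
For all of them the set $\{\zeta_k,\zeta_{n+k}\}$ tends to $\{e^{\pm\pi\ii/3}k\}$.
So the product of all factors of $\psi$ other than the $h(\zeta_k,\zeta_{n+k})^{-1/2}$ has a nonzero limit
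that does not depend on $\epsilon$. Moreover
\[
w\,h(\zeta_k,\zeta_{n+k})^{-1/2}\to(\sqrt3\,k)^{-1/2}e^{-\pi\ii\epsilon_k/4}.
\]
Indeed, for $\epsilon_k=1$ we have $h\sim\ii\sqrt3\,kw^2$, and $h(e^{\ii\phi}z_k,e^{-\ii\phi}z_{n+k})$ stays in the upper
half plane for $0<\phi\le\pi/3$. The case $\epsilon_k=-1$ is the complex conjugate.
Consequently
\[
\Phi_{jl}(0)=c_1\,\ii^{\,j-l}\,n_{jl},\qquad n_{jl}=\sum_{|A|=j,\ |U|=l}(-1)^{\iota(A,U)},
\]
where $c_1$ does not depend on $j$ or $l$, and $|c_1|\ge2^{-\poly(m)}$.
Since $n_{00}=1$, we obtain the integers $n_{jl}$ by division and rounding.

Let $n_E$ be the number of edges, and let $\operatorname{cut}(U)$ be the number of edges with exactly one end point in $U$.
Summation over $A$ gives
\[
\sum_{j,l}n_{jl}\,\xi^j=\sum_U(1+\xi)^{n_E-\operatorname{cut}(U)}(1-\xi)^{\operatorname{cut}(U)} .
\]
This is the known expression of the Ising partition function through a graph state (\cite{VDB}).
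The polynomials $(1+\xi)^{n_E-k}(1-\xi)^k$, $0\le k\le n_E$, are linearly independent.
Hence we obtain the number of cuts of each size. \qed

\appendix
\section{Partial differential equation for ${}_sF_q$}
\label{app:pde}
We prove Lemma \ref{lem:pde} from the following properties of the nonsymmetric Jack polynomials $P_\eta$,
$\eta\in\mathbb Z_{\ge0}^m$, with Jack parameter $2$ (\cite{KS}, \cite{BF}).
\begin{enumerate}
\item They form a basis of the polynomials in $y$.
The span $V_\kappa$ of the $P_\eta$ with $\eta$ a rearrangement of $\kappa$ is stable under permutations
and contains $\mathcal C_\kappa$.
\item $\cU_1$ is the first Cherednik operator. Its eigenvalue on $P_\eta$ is $\eta_1-\frac12\#\{j\mid\eta_j>\eta_1\}$.
\item The operator $\cD_1\sigma_{12}\sigma_{23}\cdots\sigma_{m-1,m}$ maps $P_\eta$ to a multiple of $P_{\eta'}$,
where $\eta'=(\eta_m-1,\eta_1,\dots,\eta_{m-1})$, and to $0$ if $\eta_m=0$.
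\end{enumerate}
Let $\Gamma_a$ act on $V_\kappa$ by the scalar $(a)_\kappa$. It commutes with permutations and with $\cU_1$.
Suppose that $\eta$ and $\eta'$ rearrange to $\kappa$ and $\kappa'$.
Then $\kappa'$ is obtained from $\kappa$ by removing the box in column $\eta_m$ and row
$1+\#\{j<m\mid\eta_j\ge\eta_m\}$.
By property 2, $(a)_\kappa P_{\eta'}=(a)_{\kappa'}(\cU_1+a)P_{\eta'}$.
Hence property 3 gives
\[
\cD_1\Gamma_a=(\cU_1+a)\Gamma_a\cD_1 .
\]
Now apply $\cD_1$ to $\prod_l\Gamma_{b_l}F=\prod_l\Gamma_{a_l}\etr(Y)$, use $\cD_1\etr(Y)=\etr(Y)$,
and cancel the invertible operator $\prod_l\Gamma_{b_l}$.
This proves the lemma for $i=1$. The other cases follow by symmetry. \qed

\section{Asymptotic evaluation of ${}_0F_2$}
\label{app:asymp}
We use Levinson's method, which \cite{RdJ} applied to the Dunkl kernels of real reflection groups.
The formal solutions for the symmetric group were recently studied by \cite{Morikawa}.
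Here we need a complex reflection group, repeated eigenvalues, and bounds that are explicit in $m$.
All norms in this appendix are Euclidean.

Fix $x$ outside the singular locus, and a number $\lambda$ with $\Re\lambda=\max_v\Re\ip vx$.
By (\ref{eq:rayE}), $g(t)=t^\gamma e^{-\lambda t}E(t)$ satisfies
\[
g'=(D+K/t)g,\qquad D=\diag(\ip vx-\lambda),\qquad\Re D\le0 .
\]
Since $\gamma-K$ is positive semidefinite and $\|E(0)\|\le1$, we have $\|g(t)\|\le t^\gamma$.
Put $S_{vv'}=K_{vv'}/(D_{v'}-D_v)$ where $K_{vv'}\ne0$, and $S_{vv'}=0$ elsewhere. Then $SD-DS=K$.
For large $t$, $\tilde g=(I+S/t)^{-1}g$ satisfies
\begin{equation}
\label{eq:levinson}
\tilde g'=(D+R(t))\tilde g,\qquad R(t)=t^{-2}(I+S/t)^{-1}(KS+S).
\end{equation}
As $R$ is integrable, $g$ is bounded.
Moreover $e^{-tD_v}g_v$ converges if $\Re D_v=0$, and $g_v\to0$ if $\Re D_v<0$.

If $x\in\mathbb Z[\omega]^m$, distinct entries of $D$ differ by at least $1$, so $\|S\|\le2\gamma$.
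With $t_0=100(1+\gamma)^2$ we then have, for $t\ge t_0$,
\begin{equation}
\label{eq:bounds}
\|S/t\|\le\frac12,\qquad\int_{t_0}^\infty\|R(\tau)\|\,d\tau\le\frac1{10},\qquad
\|g(t)\|\le4t_0^\gamma=2^{\poly(m)} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Take $x=\zeta\in\Omega$ and $\lambda=\ip\one\zeta$.
The bound $R(t)=O(t^{-2})$ is locally uniform on $\Omega$.
So $g_\one$ converges locally uniformly to a function $\psi$, which is continuous on $\Omega$ and holomorphic in its interior.
In the interior $\Re D_v<0$ for $v\ne\one$, and thus $g_v\to0$.
Write out $T_iE_\one=E_\one$ at $t\zeta$ by (\ref{eq:T}), and let $t\to\infty$. This gives
\[
\frac{\partial\psi}{\partial\zeta_i}
=-\Bigl(\frac\nu{\zeta_i}+\frac12\sum_{j\ne i}\sum_{\rho=\omega,\omega^2}\frac1{\zeta_i-\rho\zeta_j}\Bigr)\psi .
\]
The interior of $\Omega$ is connected and dense in $\Omega$, so the formula holds with some constant $c_0$.

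To estimate $c_0$, take $\zeta=(1,2,\dots,m)$. The upper bound follows from (\ref{eq:bounds}).
By (\ref{eq:ray}), the Taylor coefficients of $f_\beta(t\zeta)$ satisfy
\begin{equation}
\label{eq:rec}
(d+\mu_\beta)f_{\beta,d}=\sum_i\zeta_if_{\beta+e_i,d-1},\qquad f_{\beta,0}=\delta_{\beta0} .
\end{equation}
They are nonnegative.
Each $\beta$ reaches $0$ in at most $2m$ steps, and $\mu_\beta\le3\gamma$.
Hence $f_\beta(\zeta)\ge(2m+3\gamma)^{-2m}$.
Let $G(t)$ be the geometric mean of the $f_\beta(t\zeta)$.
For each $i$ the ratios $f_{\beta+e_i}/f_\beta$ have product $1$, so their mean is at least $1$.
The mean of the $\mu_\beta$ is $\gamma$.
Thus (\ref{eq:ray}) gives $(\log G)'\ge\lambda-\gamma/t$.
Since $E_\one$ is the arithmetic mean of the $f_\beta$, we get $\psi(\zeta)\ge e^{-\lambda}G(1)\ge2^{-\poly(m)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
Take $x=e^{\pi\ii/3}z\in\mathbb Z[\omega]^m$ and $\lambda=H/2$.
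Each $v_ix_i$ equals $e^{\pm\pi\ii/3}z_i$ or $-z_i$.
If the last case occurs for some $i$, then $\Re D_v\le-3/2$.
The other $v$ correspond to the sign vectors $\epsilon$.
For them $D_v=d_u:=\ii\sqrt3\,u/2$ with $u=\ip\epsilon z$, and $e^{-td_u}g_v\to\psi_\epsilon(z)$ by Lemma \ref{lem:amp}.
Let $\Pi_u$ be the projection on the coordinates with $D_v=d_u$.
Let $w_{u,0}$ be the vector of these limits, extended by zero. Note that $\Pi_uK\Pi_u=0$.

\emph{Formal solution.} Let $M\ge t_0$ be an integer. Define recursively
\[
w'=(d_u-D)^{-1}(j+K)w_{u,j},\qquad w_{u,j+1}=w'-\frac{\Pi_uKw'}{j+1},
\]
where the inverse is taken on $\ker\Pi_u$.
By induction $\Pi_u(j+K)w_{u,j}=0$, so this is well defined and $(d_u-D)w_{u,j+1}=(j+K)w_{u,j}$.
For $j<M$,
\[
\|w_{u,j+1}\|\le(1+2\gamma)(j+2\gamma)\|w_{u,j}\|\le M^2\|w_{u,j}\| .
\]
Put $\hat g(t)=\sum_{|u|\le H}e^{td_u}\sum_{j=0}^Mw_{u,j}t^{-j}$. Then
\[
\hat g'-(D+K/t)\hat g=-t^{-M-1}\sum_ue^{td_u}(M+K)w_{u,M}.
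\]

\emph{Remainder.} Let $Q$ stand for any bound of the form $2^{\poly(m)}HM^{2M}$.
The vector $\delta=(I+S/t)^{-1}(g-\hat g)$ tends to $0$.
As in (\ref{eq:levinson}), it satisfies $\delta'=(D+R)\delta+r$, where $\|r(t)\|\le QMt^{-M-1}$.
Also $M^M\|\delta(M)\|\le Q$ by (\ref{eq:bounds}).
With $\Pi=\sum_u\Pi_u$, for $t\ge M$ we have
\begin{align*}
\delta(t)={}&e^{(t-M)D}(I-\Pi)\delta(M)+\int_M^te^{(t-\tau)D}(I-\Pi)(R\delta+r)(\tau)\,d\tau\\
&-\int_t^\infty e^{(t-\tau)D}\,\Pi\,(R\delta+r)(\tau)\,d\tau .
\end{align*}
The first kernel has norm at most $e^{-3(t-\tau)/2}\le(\tau/t)^Me^{-(t-\tau)/2}$.
The second has norm at most $1\le(\tau/t)^M$.
By (\ref{eq:bounds}), the right-hand side is a contraction with constant $1/10$, both for the norm
$\sup_{t\ge M}\|\delta(t)\|$ and for the norm $\sup_{t\ge M}t^M\|\delta(t)\|$.
Here $\delta(M)$ in the first term is regarded as given.
The inhomogeneous terms are at most $Q$ in the second norm.
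The fixed points for the two norms coincide, so $\|g(t)-\hat g(t)\|\le Qt^{-M}$.
Summing the $3^m$ coordinates, we get
\begin{equation}
\label{eq:expansion}
\Bigl|\,t^{M+\gamma}e^{-tH/2}f(tx)-\sum_{|u|\le H}e^{td_u}P_u(t)\Bigr|\le Q\qquad(t\ge M),
\end{equation}
where $P_u$ is a polynomial of degree at most $M$ whose coefficient of $t^M$ is $\Psi_u(z)$.

\emph{Extrapolation.} Let $T=4\pi/\sqrt3$. For $0\le k\le2H$ consider the points
\[
t=T\Bigl(\frac k{2H+1}+2M(j+1)\Bigr),\qquad j=0,\dots,M .
\]
At these points $e^{td_u}=e^{2\pi\ii uk/(2H+1)}$ does not depend on $j$.
Hence the $M$-th divided difference of the first term in (\ref{eq:expansion}) equals
$\sum_ue^{2\pi\ii uk/(2H+1)}\Psi_u(z)$, with an error of at most
\[
\frac{2^MQ}{M!\,(2MT)^M}\le2^{\poly(m)}H\,(e/T)^M\le2^{\poly(m)}H\,2^{-M}.
\]
We take $M=\poly(m,H,N)$ and invert the discrete Fourier transform.

It remains to compute $f(tx)=\sum_d(-t^3/27)^dF_d(\diag(z_i^3))$ for $t=O(M^2)$.
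By (\ref{eq:rec}) with $x$ in place of $\zeta$, the coefficient of $t^j$ has modulus at most $H^j/j!$.
So polynomially many $F_d$ suffice.
They are obtained from the oracle by homogeneity and part 1 of Lemma \ref{lem:basic}.
\end{proof}

\end{document}
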